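# Exact Limits of Double-Weighting for Linear Classification under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-weighting adapts minimax risk classifiers to covariate shift by weighting both training and testing instances. Its generalization bounds are stated relative to a smallest minimax risk that itself depends on the weights. This paper determines how small that benchmark can be made, for binary labels, linear features in $\mathbb R^d$, and a weight function chosen from two known marginal densities.

Suppose that a fraction $\omega$ of the test mass lies in the training support and that some linear classifier has test error at most $\epsilon>0$. We show that the best worst-case value for 0-1-loss is exactly $\min\{1/2,\ 1/2-\omega/(2d)+\epsilon\}$. It is attained by weights that place the instances in radial isotropic position, whereas weights that depend only on the density ratio give $1/2$. We also obtain the exact values for log-loss and for random label noise, together with finite-sample bounds for every distribution of the density ratio.

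For even $d$ and $\epsilon\to0$, the best rule computed from the exact weighted mean has twice that advantage over guessing, and no more. Finally, $K\le d$ weight functions, even random ones, improve the log-loss by only $O(\omega K\log d/d)$ in the worst case at any fixed positive noise rate.

## 1. Introduction

Under covariate shift, training and testing instances have different marginals $\mathrm p_{\rm tr}(x)$ and $\mathrm p_{\rm te}(x)$ but share the conditional distribution of labels. Reweighted methods correct the shift with weights on training instances (Shimodaira, 2000), and robust methods do so with weights on testing instances (Liu & Ziebart, 2014).

Segovia-Martín, Mazuelas and Liu (2023) unified these approaches. They allow any weights with $\alpha\,\mathrm p_{\rm te}=\beta\,\mathrm p_{\rm tr}$, and learn a minimax risk classifier (MRC) from the $\beta$-weighted training mean of the features. Their bounds compare its risk with the smallest minimax risk $R^\infty$, which corresponds to exact expectations. When the density ratio is at most $B$ and is clipped at $B/\sqrt D$, the excess is at most a parameter norm times a term of order $B/\sqrt{Dn}$.

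However, both $R^\infty$ and the parameter norm change with the weights. These bounds therefore do not tell which weights are best, or what risk the best weights can guarantee. The question is specific to double-weighting. The weight $\alpha(x)$ multiplies the features inside the loss, so it changes the geometry of the classification problem as well as its marginal.

This paper answers the question for binary labels, linear features, and known marginal densities. The main contributions are as follows.

- We obtain the exact worst-case value of $R^\infty$ under the best weights chosen from the marginals, for noisy linear labels and both losses. Weights that depend only on the density ratio guarantee nothing better than guessing (Theorem 3.2).
- We give finite-sample upper and lower bounds for every distribution of the density ratio. They involve no margin, parameter norm, or bound on the ratio (Theorem 3.3).
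- We bound the actual error of every rule computed from the exact weighted mean and the marginals. The bounds coincide for even $d$ as the noise vanishes (Theorem 4.1).
- We show that, at a fixed positive noise rate, a constant improvement over guessing requires at least order $d/\log d$ weight functions in the worst case, even if they are random (Theorem 5.1).

**Notations.** $\mathbb E$ and $\mathbb E_{\rm tr}$ denote expectations under the testing and training distributions, and $\mathbb P_{\rm te}$, $\mathbb P_{\rm tr}$ the corresponding probabilities; $\|\cdot\|$ is the Euclidean norm; $e_j$ is the $j$-th canonical vector and $x_j$ the $j$-th component of $x$; $1_{\mathcal E}$ is the indicator of the set $\mathcal E$; $(t)_+=\max(t,0)$; and $\sigma_\theta(x)=\operatorname{sign}(\theta^{\rm T}x)$ for $\theta\ne0$.

## 2. Preliminaries

This section describes the setup, the closest earlier results, and double-weighted MRCs.

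**Setup.** Instances lie in $\mathbb R^d$ with $d\ge2$, and labels lie in $\{-1,1\}$. A conditional distribution is identified with its *label function* $\nu(x)=\mathbb E[y|x]\in[-1,1]$. A classification rule $\mathrm h(y|x)$ has 0-1-loss $1-\mathrm h(y|x)$ and log-loss $-\log \mathrm h(y|x)$. Its expected test loss is $\ell(\mathrm h,\nu)$.

Guessing has risk $R_0=1/2$ for 0-1-loss and $R_0=\log2$ for log-loss. The Bayes risk is $R_0-\mathbb E\,G(\nu)$, where the gain $G$ is the even convex function

$$G_{01}(t)=\frac{|t|}2,\qquad G_{\log}(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t).$$

We consider two classes of noisy linear labels:

$$\mathcal F_\kappa=\{\kappa\sigma_\theta:\theta\ne0\},\qquad \mathcal N_\epsilon=\{\nu:\ \mathbb E(1-\nu\sigma_\theta)/2\le\epsilon\text{ for some }\theta\ne0\}.$$

In $\mathcal F_\kappa$, each label is flipped with probability $(1-\kappa)/2$. In $\mathcal N_\epsilon$, some linear classifier has test error at most $\epsilon$.

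**Covariate shift.** Both marginals are known and have Lebesgue densities. Their *overlap curve* is

$$\Omega(\pi)=\inf\{\mathbb P_{\rm te}(\mathcal A^c):\ \mathbb P_{\rm tr}(\mathcal A)\le\pi\}.$$

The *overlap* $\omega=\Omega(0)=\mathbb P_{\rm te}(\mathrm p_{\rm tr}>0)$ is assumed positive. Let $q$ be the quantile function of the ratio $w=\mathrm p_{\rm te}/\mathrm p_{\rm tr}$ under the training distribution. The Neyman–Pearson lemma gives $\Omega(\pi)=\int_0^{1-\pi}q(t)\,dt$ for $\pi\in[0,1]$.

### 2.1. Main existing results

**Convex methods under label noise.** Convex surrogate minimization can fail under arbitrarily small label noise (Long & Servedio, 2010; see also Ben-David et al., 2012). Daniely and Feldman (2019) and Dagan and Feldman (2020) prove lower bounds for learning linear classifiers from one round of label statistics. In these results the features or statistics are fixed before the marginal is seen, whereas double-weighting chooses them afterwards.

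**Weights chosen from unlabeled data.** Diakonikolas et al. (2021) rescale instances with Forster's transform to learn noisy linear classifiers, using the labels repeatedly. In robust regression, the breakdown point of estimators that downweight leverage points is known to decay with the dimension (Maronna et al., 1979). Selection of test instances and weight clipping have recently been used for conformal prediction (Laghuvarapu et al., 2026; Wang & Goel, 2026). We know of no earlier lower bound on $R^\infty$ of the kind proved here, which holds for all weights.

The upper bounds below use the following known result (Tyler, 1987; see Forster, 2002, for finite sets and Böröczky et al., 2015, for general measures).

**Lemma 2.1 (Radial isotropic position).** *If a probability distribution on $\mathbb R^d$ has a density, there is an invertible matrix $A$ such that $u=Ax/\|Ax\|$ has second-moment matrix $I/d$ under that distribution.*

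### 2.2. Double-weighted minimax risk classifiers

Finite weights $\alpha,\beta\ge0$ are *admissible* if $\alpha\,\mathrm p_{\rm te}=\beta\,\mathrm p_{\rm tr}$ and $\mathbb E\,\alpha\|x\|<\infty$. In particular, $\alpha$ vanishes at almost all testing instances outside the training support. For bounded $g$, let

$$\tau_\alpha(g)=\mathbb E[\alpha(x)g(x)x].$$

The training average $\hat\tau$ of $\beta(x)yx$ is an unbiased estimate of $\tau_\alpha(\nu)$.

An MRC for an uncertainty set $\mathcal U$ of label functions attains the minimax risk $R(\mathcal U)=\inf_{\mathrm h}\sup_{\nu'\in\mathcal U}\ell(\mathrm h,\nu')$ (Mazuelas et al., 2022). The smallest minimax risk is

$$R^\infty(\alpha,\nu)=R\big(\{\nu':\tau_\alpha(\nu')=\tau_\alpha(\nu)\}\big).$$

Since the test marginal is fixed, the one-hot features of Segovia-Martín et al. (2023) define the same set.

**Lemma 2.2.** *The following holds for both losses and every non-empty $\mathcal U$.*

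*(a) If $\nu'\in\mathcal U$, then $R(\mathcal U)\ge R_0-\mathbb E\,G(\nu')$.*

*(b) Let $|f|\le1$ and $\kappa\in[0,1)$. If $\mathbb E\,\nu'f\ge\kappa\,\mathbb E|f|$ for all $\nu'\in\mathcal U$, then $R(\mathcal U)\le R_0-G(\kappa)\,\mathbb E|f|$.*

*Proof.* See Appendix A.

## 3. Optimal Weights for General Covariate Shift

This section first defines weights that account for the geometry of the instances. It then shows that they are worst-case optimal and presents finite-sample bounds.

### 3.1. Isotropic double-weighting

For $C>0$, let $a_C=\min(1,C\,\mathrm p_{\rm tr}/\mathrm p_{\rm te})$ be the clipped test weight, and let $a_\infty=1_{\{\mathrm p_{\rm tr}>0\}}$. Write $\omega_C=\mathbb E\,a_C$, so that $\omega_\infty=\omega$. Let $A$ and $u$ be given by Lemma 2.1 for the density $a_C\,\mathrm p_{\rm te}/\omega_C$. We consider the admissible weights

$$\alpha(x)=\frac{a_C(x)}{\|Ax\|},\qquad \beta(x)=\frac{\min(w(x),C)}{\|Ax\|}.\tag{1}$$

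For $\theta\neq0$, let $\vartheta$ be the unit vector in the direction of $A^{-\rm T}\theta$. The weighted linear function $f_\theta=\alpha\,\vartheta^{\rm T}Ax=a_C\,\vartheta^{\rm T}u$ satisfies

$$f_\theta=\sigma_\theta|f_\theta|,\qquad |f_\theta|\le1,\qquad \mathbb E|f_\theta|\ge\mathbb E\big[a_C(\vartheta^{\rm T}u)^2\big]=\frac{\omega_C}d.\tag{2}$$

The last step is the average-margin argument of Forster (2002).

### 3.2. Smallest minimax risk

The lower bounds rest on the next lemma. It finds a linear classifier whose labels outside a set contribute to the weighted mean exactly like a multiple of its labels inside that set.

**Lemma 3.1.** *Let $\alpha\ge0$ satisfy $\mathbb E\,\alpha\|x\|<\infty$, let $\mathcal E$ be a set with $\mathbb E[\alpha1_{\mathcal E}]>0$, and let $\mathcal W\neq\{0\}$ be a subspace. The minimum*

$$s=\min_{\theta\in\mathcal W\setminus\{0\}}\frac{\mathbb E[\alpha|\theta^{\rm T}x|1_{\mathcal E^c}]}{\mathbb E[\alpha|\theta^{\rm T}x|1_{\mathcal E}]}$$

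*is attained. For every minimizer $\theta$, the vector $\tau_\alpha(\sigma_\theta1_{\mathcal E^c})-s\,\tau_\alpha(\sigma_\theta1_{\mathcal E})$ is orthogonal to $\mathcal W$.*

*Proof.* See Appendix B.

**Theorem 3.2.** *Let $\omega\in(0,1]$, and consider either of the following cases:*

- *$\mathcal C=\mathcal F_\kappa$ with $\kappa\in(0,1)$;*
- *$\mathcal C=\mathcal N_\epsilon$ with $\epsilon>0$, and $\kappa=(1-2d\epsilon/\omega)_+$.*

*For both losses,*

$$\sup_{\mathrm p_{\rm tr},\mathrm p_{\rm te}}\ \inf_{\alpha}\ \sup_{\nu\in\mathcal C}\ R^\infty(\alpha,\nu)=R_0-\frac\omega d\,G(\kappa),\tag{3}$$

*where the marginals range over pairs of densities with overlap $\omega$, and $\alpha$ over admissible weights. The weights (1) with $C=\infty$ guarantee this value for every such pair. If $\alpha$ is restricted to functions of the density ratio, the left-hand side equals $R_0$.*

*Proof.* See Appendix B.

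**Remarks.** Equation (3) says that, in the worst case, the best weights recover the labels on a fraction $1/d$ of the overlap and guess elsewhere. For $\mathcal N_\epsilon$ and 0-1-loss, the value is $\min\{1/2,\ 1/2-\omega/(2d)+\epsilon\}$. Hence a non-trivial guarantee is possible exactly when $\epsilon<\omega/(2d)$.

Some noise is needed in this theorem because exact noiseless moments determine a linear classifier (Chow, 1961). Noise is not needed in the finite-sample lower bound below.

**Actual risk for log-loss.** Double-weighted log-MRCs have the form $\mathrm h(y|x)\propto\exp\{y\,\alpha(x)\mu^{\rm T}x\}$. The loss of such a rule depends on $\nu$ only through $\tau_\alpha(\nu)$. Its actual risk is therefore at least $R^\infty(\alpha,\nu)$, for any sample size and any regularization.

### 3.3. Finite-sample bounds

A *confidence procedure* for $\alpha$ maps $n$ training samples to a set $\mathcal T\subseteq\mathbb R^d$ that, for every $\nu$, contains $\tau_\alpha(\nu)$ with probability at least $1-\delta$. Its uncertainty set is $\mathcal U=\{\nu':\tau_\alpha(\nu')\in\mathcal T\}$. This definition includes the usual MRC uncertainty sets, given by a valid confidence vector for any collection of linear features.

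**Theorem 3.3.** *Fix a pair of marginals with overlap curve $\Omega$, a sample size $n$, $\delta\in(0,1)$, and either loss.*

*(a) Let $\xi\in(0,1)$ and*

$$\pi_n=\frac{108\,d}{\xi^2n}\log\frac{128\,d^4}{\delta},$$

*and suppose that $\Omega(\pi_n)>0$. Take the weights (1) with $C$ such that $\mathbb P_{\rm tr}(w>C)\le\pi_n\le\mathbb P_{\rm tr}(w\ge C)$. There is a confidence procedure, given by a confidence vector for $64d^4$ linear features, with the following property. If $\nu\in\mathcal F_\kappa$ with $\kappa\in(\xi,1]$, then with probability at least $1-\delta$ we have $\nu\in\mathcal U$ and*

$$R(\mathcal U)\le R_0-\frac{\Omega(\pi_n)}d\,G(\kappa-\xi).$$

*(b) There is a pair of marginals with the same curve $\Omega$ such that, for all admissible weights, some $\theta$ has the following property. For every confidence procedure, $\kappa\in(0,1]$ and $\pi\in[0,1]$, the labels $\nu=\kappa\sigma_\theta$ give*

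$$R(\mathcal U)\ge R_0-\frac{\Omega(\pi)}d\,G(\kappa)$$

*with probability at least $(1-\pi/d)^n-2\delta$.*

*Proof.* See Appendix B.

### 3.4. Effective sample size

Let $\delta<1/4$ and $\pi=\min\{1,\frac d{2n}\log\frac1{4\delta}\}$. The probability in part (b) is then at least $2\delta$, so no smaller bound can hold with confidence $1-\delta$. For $\delta\le1/(8d)$, this value of $\pi$ and $\min\{1,\pi_n\}$ differ by a factor $O(\xi^{-2})$. The two parts thus match up to the slack $\xi$ and a factor $O(\xi^{-2})$ in the sample size. They also give a rule for the clipping level: clip a training fraction of order $d\log(d/\delta)/n$.

For instance, if $w$ takes only the values $0$ and $B$ and $\omega=1$, then $\Omega(\pi)=(1-B\pi)_+$. With $n\le Bd/10$, part (b) gives $R(\mathcal U)=R_0$ with probability at least $0.9-2\delta$. This holds for noiseless labels and for all weights, so no value of the parameter $D$ avoids it. Conversely, for fixed $\kappa$, a sample size of order $Bd\log(d/\delta)$ gives a constant fraction of the optimal gain in (3).

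## 4. Classification Error of Arbitrary Rules

The minimax risk protects against all label functions with the observed mean. A rule that knew the labels to be nearly linear could have a smaller actual error. This section determines by how much.

A *decoder* is any map $\mathrm H$ from vectors in $\mathbb R^d$ to classification rules. It may depend on the marginals, the weights, and $\epsilon$. The MRC computed from exact expectations and its deterministic version are both decoders. Let

$$V(\epsilon)=\sup_{\mathrm p_{\rm tr},\mathrm p_{\rm te}}\ \inf_{\alpha,\mathrm H}\ \sup_{\nu\in\mathcal N_\epsilon}\ \ell_{01}\big(\mathrm H(\tau_\alpha(\nu)),\nu\big),$$

with marginals and weights as in Theorem 3.2.

**Theorem 4.1.** *For every $\epsilon>0$,*

$$\frac12-\frac{\omega}{2\lfloor d/2\rfloor}\ \le\ V(\epsilon)\ \le\ \frac12-\frac\omega d+20\,d\,\epsilon .$$

*In particular, $V(\epsilon)\to1/2-\omega/d$ as $\epsilon\to0$ when $d$ is even.*

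*Proof.* See Appendix C.

**Relation with MRCs.** As $\epsilon\to0$, the advantage over guessing in Theorem 3.2 tends to $\omega/(2d)$. For even $d$, replacing the MRC by the best decoder therefore improves the guarantee by a factor of exactly two. The remaining loss occurs when the labels are reduced to one weighted mean. By contrast, with full overlap and a bounded ratio, reweighted minimization of the empirical 0-1-loss approaches the best linear classifier (Cortes et al., 2010).

## 5. Multiple and Random Weights

In the preceding lower bounds, the labels are chosen after a single weight function has been fixed. This section allows several weight functions, such as several clipping levels, and chooses the labels independently of them.

For $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_K)$, let $R^\infty(\boldsymbol\alpha,\nu)$ be the minimax risk when all the vectors $\tau_{\alpha_i}(\nu)$ are known exactly.

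**Theorem 5.1.** *Let $1\le K\le d$, $\kappa\in(0,1)$, $\omega\in(0,1]$, and*

$$\Delta=\frac Kd\log\frac{80\,d^5}{1-\kappa}.$$

*There is a pair of densities with overlap $\omega$ such that, for any $K$ admissible weight functions,*

$$\frac1d\sum_{j=1}^dR^\infty_{\log}(\boldsymbol\alpha,\kappa\sigma_{e_j})\ge\log2-\omega\Delta,\qquad \frac1d\sum_{j=1}^dR^\infty_{01}(\boldsymbol\alpha,\kappa\sigma_{e_j})\ge\frac12-\omega\sqrt{\Delta/2}.$$

*Proof.* See Appendix D.

**Remarks.** The $d$ label functions do not depend on the weights. The bounds therefore also hold in expectation for random weight functions that do not use labels, including those computed from unlabeled samples. For log-loss and fixed $\kappa$, randomization improves the gain in (3) by at most a factor $O(\log d)$.

For these marginals and labels, the log-loss bound is tight up to the logarithm when $\kappa$ is fixed. Indeed, take $\alpha_i=a_\infty/|x_i|$ for $i\le K$. Lemma 2.2(b) with $f=a_\infty\sigma_{e_j}$ gives an average gain of at least $\omega KG(\kappa)/d$.

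## 6. Conclusion

Test weights can improve on the density ratio by correcting the geometry of the instances, and this paper determines the extent of that improvement for binary linear classification. Isotropic weights recover a fraction $1/d$ of the overlap, and no fixed weight function guarantees more. For even $d$ and vanishing noise, an arbitrary decoder doubles that fraction.

The lower bounds are worst-case over marginals. They do not cover weights that use labels or general non-linear features. For a single random weight function and 0-1-loss, a gap remains between the gain of order $\omega/d$ in Theorem 3.2 and the bound of order $\omega\sqrt{\log d/d}$ in Theorem 5.1.

## References

Ben-David, S., Loker, D., Srebro, N., and Sridharan, K. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.

Böröczky, K. J., Lutwak, E., Yang, D., and Zhang, G. Affine images of isotropic measures. *Journal of Differential Geometry*, 99, 2015.

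Chow, C. K. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.

Cohen, M. B. and Peng, R. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

Cortes, C., Mansour, Y., and Mohri, M. Learning bounds for importance weighting. *NeurIPS*, 2010.

Dagan, Y. and Feldman, V. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

Daniely, A. and Feldman, V. Locally private learning without interaction requires separation. *NeurIPS*, 2019.

Diakonikolas, I., Kane, D. M., and Tzamos, C. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

Laghuvarapu, S., Deb, R., and Sun, J. KMM-CP: Practical conformal prediction under covariate shift via selective kernel mean matching. arXiv:2603.26415, 2026.

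Liu, A. and Ziebart, B. D. Robust classification under sample selection bias. *NeurIPS*, 2014.

Long, P. M. and Servedio, R. A. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78, 2010.

Maronna, R., Bustos, O., and Yohai, V. Bias- and efficiency-robustness of general M-estimators for regression with random carriers. In *Smoothing Techniques for Curve Estimation*. Springer, 1979.

Mazuelas, S., Shen, Y., and Pérez, A. Generalized maximum entropy for supervised classification. *IEEE Transactions on Information Theory*, 68, 2022.

Segovia-Martín, J. I., Mazuelas, S., and Liu, A. Double-weighting for covariate shift adaptation. *ICML*, 2023.

Shimodaira, H. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90, 2000.

Talagrand, M. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the American Mathematical Society*, 108, 1990.

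Tyler, D. E. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15, 1987.

Wang, J. and Goel, S. Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072, 2026.

## A. Proofs for Section 2

**Proof of Lemma 2.2.** Part (a) holds because no rule has risk below the Bayes risk of $\nu'$.

For part (b) and 0-1-loss, the rule $\mathrm h(y|x)=(1+yf(x))/2$ has risk $(1-\mathbb E\,\nu'f)/2$, which gives the claim.

For log-loss, take $\mathrm h(y|x)\propto e^{cyf(x)}$ with $\tanh c=\kappa$. Its risk is

$$\mathbb E\log(2\cosh cf)-c\,\mathbb E\,\nu'f\le\mathbb E\,\psi(|f|),\qquad \psi(t)=\log(2\cosh ct)-c\kappa t.$$

The function $\psi$ is convex, with $\psi(0)=\log2$ and $\psi(1)=\log2-G_{\log}(\kappa)$. Hence $\psi(t)\le\log2-t\,G_{\log}(\kappa)$ on $[0,1]$. ∎

## B. Proofs for Section 3

**Proof of Lemma 3.1.** For a set $\mathcal A$, let $N_{\mathcal A}(\theta)=\mathbb E[\alpha|\theta^{\rm T}x|1_{\mathcal A}]$. This function is continuous and homogeneous. Hyperplanes have probability zero, so $N_{\mathcal E}(\theta)>0$ for $\theta\ne0$, and the minimum is attained on the unit sphere of $\mathcal W$.

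By dominated convergence, $N_{\mathcal A}$ is differentiable at every $\theta\ne0$, with gradient $\tau_\alpha(\sigma_\theta1_{\mathcal A})$. The function $N_{\mathcal E^c}-sN_{\mathcal E}$ is non-negative on $\mathcal W$ and vanishes at a minimizer. Its gradient at that point is therefore orthogonal to $\mathcal W$. ∎

The lemma below provides the marginals used in both theorems of Section 3. Fix $b\in(0,1)$ and a non-negative quantile function $q$ with $\int_0^1q=\omega$. Let $\mathrm p_{\rm tr}$ be uniform on the union of the disjoint cubes $\mathcal E_l=e_l+[0,b]^d$, for $l=1,\dots,d$. On $\mathcal E_l$, set

$$\mathrm p_{\rm te}(x)=q\big((x_l-1)/b\big)\,\mathrm p_{\rm tr}(x).$$

Spread the remaining test mass $1-\omega$ uniformly on another disjoint cube. The density ratio then has quantile function $q$, and each $\mathcal E_l$ has test probability $\omega/d$.

**Lemma B.1.** *For these marginals and every admissible $\alpha$, there are $j$, $\theta\neq0$ and $s\in[0,db]$ such that*

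$$\tau_\alpha(\sigma_\theta1_{\mathcal E_j^c})=s\,\tau_\alpha(\sigma_\theta1_{\mathcal E_j}).\tag{4}$$

*Proof.* If $\alpha=0$ almost surely, take $s=0$. Otherwise, choose $j$ maximizing $\mathbb E[\alpha1_{\mathcal E_j}]$, and apply Lemma 3.1 with $\mathcal E=\mathcal E_j$ and $\mathcal W=\mathbb R^d$. We have $x_j\ge1$ on $\mathcal E_j$, $0\le x_j\le b$ on the other training cubes, and $\alpha=0$ almost surely elsewhere. Evaluating the ratio at $e_j$ gives $s\le(d-1)b$. ∎

**Proof of Theorem 3.2.**

*Upper bound.* Use the weights (1) with $C=\infty$. Let $\theta$ be the vector associated with $\nu$ in the definition of $\mathcal C$.

If $\nu=\kappa\sigma_\theta$, then $\mathbb E\,\nu f_\theta=\kappa\,\mathbb E|f_\theta|$. If $\nu\in\mathcal N_\epsilon$, then (2) gives

$$\mathbb E\,\nu f_\theta=\mathbb E|f_\theta|-\mathbb E\big[|f_\theta|(1-\nu\sigma_\theta)\big]\ge\mathbb E|f_\theta|-2\epsilon\ge(1-2d\epsilon/\omega)\,\mathbb E|f_\theta|.$$

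The quantity $\mathbb E\,\nu'f_\theta$ depends only on $\tau_\alpha(\nu')$. For $\kappa>0$, the bound follows from Lemma 2.2(b) and (2). For $\kappa=0$, it is achieved by guessing.

*Lower bound.* Use Lemma B.1 with $q\equiv\omega$.

- For $\mathcal F_\kappa$, take $\nu=\kappa\sigma_\theta$.
- For $\mathcal N_\epsilon$, take $\nu=\sigma_\theta1_{\mathcal E_j^c}+\kappa\sigma_\theta1_{\mathcal E_j}$. The error of $\sigma_\theta$ is then $\omega(1-\kappa)/(2d)\le\epsilon$.

By (4), in both cases $\tau_\alpha(\nu)=\tau_\alpha(t\,\sigma_\theta1_{\mathcal E_j})$ for some $t\in[0,\kappa+db]$. Since $\kappa<1$, the function $t\,\sigma_\theta1_{\mathcal E_j}$ is a label function when $b$ is small. Lemma 2.2(a) gives

$$R^\infty(\alpha,\nu)\ge R_0-\frac\omega d\,G(\kappa+db),$$

and (3) follows by letting $b\to0$.

*Functions of the ratio.* Let $\mathrm p_{\rm tr}$ put mass $p$ uniformly on $\mathcal E_1$ and mass $1-p$ uniformly on $\mathcal E_2$. Set $\mathrm p_{\rm te}=\omega\,\mathrm p_{\rm tr}$ on both cubes, with the remaining test mass elsewhere. A function of the ratio is constant on $\mathcal E_1\cup\mathcal E_2$. If that constant is zero, then $R^\infty=R_0$. Otherwise, Lemma 3.1 gives (4) with $j=1$ and $s\le b/p$.

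For $\mathcal F_\kappa$, take $\nu=\kappa\sigma_\theta$. For $\mathcal N_\epsilon$, take $\nu=\sigma_\theta1_{\mathcal E_1^c}$ and $p\le2\epsilon$. When $b/p$ is small, $\nu$ has the same weighted mean as a label function supported on $\mathcal E_1$. Hence $R^\infty\ge R_0-p\,G(1)$, and $p$ is arbitrarily small. ∎

**Proof of Theorem 3.3(a).** Taking $\mathcal A=\{w>C\}\cup\{\mathrm p_{\rm tr}=0\}$ in the definition of $\Omega$, and using $\omega_C=\mathbb E_{\rm tr}\min(w,C)$, we obtain

$$\omega_C\ge\Omega(\pi_n)>0,\qquad \omega_C\ge C\pi_n.\tag{5}$$

*Choice of features.* We expand each unit vector in terms of sampled instances, a device from $\ell_1$ subspace embeddings (Talagrand, 1990; Cohen & Peng, 2015).

Let $m=64d^4$, and let $v_1,\dots,v_m$ be independent copies of $u$ under the density $a_C\,\mathrm p_{\rm te}/\omega_C$. Define

$$N(\vartheta)=\frac{\mathbb E[a_C|\vartheta^{\rm T}u|]}{\omega_C},\qquad \hat N(\vartheta)=\frac1m\sum_i|\vartheta^{\rm T}v_i|,\qquad \Sigma=\frac dm\sum_iv_iv_i^{\rm T}.$$

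The expected Frobenius norm of $\Sigma-I$ is at most $d/\sqrt m$. By symmetrization and contraction, the expectation of $\sup_{\|\vartheta\|\le1}(\hat N-N)(\vartheta)$ is at most $2/\sqrt m$. By Markov's inequality, we can fix $v_1,\dots,v_m$ such that $\|\Sigma-I\|\le1/(2d)$ in operator norm and $\hat N\le N+1/d$ on the unit ball.

For a unit vector $\vartheta$, let $\vartheta'=\Sigma^{-1}\vartheta$, so that $\|\vartheta'-\vartheta\|\le1/d$. Then $\vartheta=\sum_i\mu_iv_i$ with $\mu_i=\frac dm v_i^{\rm T}\vartheta'$. Since $N(\vartheta)\ge1/d$,

$$\|\mu\|_1=d\,\hat N(\vartheta')\le d\,(N(\vartheta)+2/d)\le3d\,N(\vartheta).\tag{6}$$

*Confidence vector.* Let $\lambda=\xi\omega_C/(6d)$ and

$$\mathcal T=\{z:\ |v_i^{\rm T}A(z-\hat\tau)|\le\lambda\text{ for all }i\le m\}.$$

For any label function, the variable $\beta y\,v_i^{\rm T}Ax=\min(w,C)\,y\,v_i^{\rm T}u$ is bounded by $C$. Its second moment under the training distribution is at most $C\omega_C/d$. By Bernstein's inequality, a union bound, and (5), the probability that $\tau_\alpha(\nu)\notin\mathcal T$ is at most

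$$2m\exp\Big\{-\frac{n\lambda^2}{2C\omega_C/d+4C\lambda/3}\Big\}\le2m\exp\Big\{-\frac{n\xi^2\omega_C}{108\,Cd}\Big\}\le\delta.$$

*Minimax risk.* Suppose that $\nu=\kappa\sigma_\theta\in\mathcal U$, and take $\vartheta$ as in (2), so that $\mathbb E|f_\theta|=\omega_CN(\vartheta)$. By (6), every $\nu'\in\mathcal U$ satisfies

$$\mathbb E\,\nu'f_\theta\ge\mathbb E\,\nu f_\theta-2\lambda\|\mu\|_1\ge(\kappa-\xi)\,\mathbb E|f_\theta|.$$

The result follows from Lemma 2.2(b), (2), and (5). ∎

**Proof of Theorem 3.3(b).** Use Lemma B.1 with the quantile function $q$ of the given ratio and with $b=\delta/(nd)$. The set

$$\mathcal A=\{x\in\mathcal E_j:(x_j-1)/b>1-\pi\}$$

satisfies $\mathbb P_{\rm tr}(\mathcal A)=\pi/d$ and $\mathbb P_{\rm te}(\mathcal E_j\setminus\mathcal A)=\Omega(\pi)/d$. Consider the label functions

$$\nu'=\frac{\kappa}{1+s}\,\sigma_\theta\,(1_{\mathcal A^c}-s1_{\mathcal A}),\qquad \nu''=\kappa\,\sigma_\theta1_{\mathcal E_j\setminus\mathcal A}.$$

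Their difference is $\frac\kappa{1+s}\sigma_\theta(1_{\mathcal E_j^c}-s1_{\mathcal E_j})$, so (4) gives $\tau_\alpha(\nu')=\tau_\alpha(\nu'')$.

Outside $\mathcal A$ we have $|\nu-\nu'|\le s\le\delta/n$. Training samples drawn under $\nu$ and under $\nu'$ can thus be coupled to coincide with probability at least $(1-\pi/d)^n-\delta$.

Under $\nu'$, the set $\mathcal T$ contains $\tau_\alpha(\nu')$ with probability at least $1-\delta$. Hence, under $\nu$, we have $\nu''\in\mathcal U$ with probability at least $(1-\pi/d)^n-2\delta$. The result follows from Lemma 2.2(a). ∎

## C. Proofs for Section 4

**Proof of the upper bound in Theorem 4.1.** We may assume $\epsilon\le\omega/(4d)$, since otherwise guessing satisfies the bound.

Use the weights (1) with $C=\infty$, and write $a=a_\infty$. In this proof, linear classifiers are indexed by unit vectors $\vartheta$ through $\bar\sigma_\vartheta=\operatorname{sign}(\vartheta^{\rm T}u)$. Let $z(g)=A\tau_\alpha(g)=\mathbb E[a\,g\,u]$. The decoder forms the compact set

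$$\Theta=\{\vartheta:\ \|\vartheta\|=1,\ \|z(\bar\sigma_\vartheta)-z(\nu)\|\le2\epsilon\}.$$

Let $\vartheta_0$ have test error at most $\epsilon$. Then $\mathbb E|\nu-\bar\sigma_{\vartheta_0}|\le2\epsilon$, so $\vartheta_0\in\Theta$. If $\Theta$ is a single point, the decoder outputs that classifier, and its error $\epsilon$ satisfies the bound.

For $\vartheta,\vartheta'\in\Theta$, let $\mathcal D(\vartheta,\vartheta')$ be the set where the two classifiers disagree. If $v=\vartheta$ or $v=\vartheta-\vartheta'$, then $v^{\rm T}u$ has sign $\bar\sigma_\vartheta$ almost everywhere on that set. Therefore

$$\mathbb E\big[a|v^{\rm T}u|1_{\mathcal D(\vartheta,\vartheta')}\big]=\tfrac12v^{\rm T}\big(z(\bar\sigma_\vartheta)-z(\bar\sigma_{\vartheta'})\big)\le2\epsilon\|v\|.\tag{7}$$

The decoder picks $\vartheta_1,\vartheta_2\in\Theta$ at maximal distance $r\in(0,2]$. We have $\vartheta_i^{\rm T}z(\nu)\ge\omega/d-2\epsilon\ge\omega/(2d)$ and $\|z(\nu)\|\le\omega$, so $\|\vartheta_1+\vartheta_2\|\ge1/d$. Define the orthonormal vectors

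$$v_-=\frac{\vartheta_1-\vartheta_2}r,\qquad v_+=\frac{\vartheta_1+\vartheta_2}{\|\vartheta_1+\vartheta_2\|}.$$

The decoder outputs $\mathrm h(y|x)=(1+yf(x))/2$, where

$$f=a\,\bar\sigma_{\vartheta_1}\big((v_-^{\rm T}u)^2+(v_+^{\rm T}u)^2\big).$$

This function satisfies $|f|\le1$ and $\mathbb E|f|=2\omega/d$.

Let $\mathcal D=\mathcal D(\vartheta_1,\vartheta_0)$. Each point of $\mathcal D$ lies in $\mathcal D(\vartheta_1,\vartheta_2)$ or in $\mathcal D\cap\mathcal D(\vartheta_2,\vartheta_0)$. On the latter set we use

$$r|v_-^{\rm T}u|\le|(\vartheta_1-\vartheta_0)^{\rm T}u|+|(\vartheta_2-\vartheta_0)^{\rm T}u|,\qquad \|\vartheta_i-\vartheta_0\|\le r.$$

Three applications of (7) give $\mathbb E[a|v_-^{\rm T}u|1_{\mathcal D}]\le6\epsilon$. Since $\vartheta_1+\vartheta_2=2\vartheta_1-rv_-$, one more application gives $\mathbb E[a|v_+^{\rm T}u|1_{\mathcal D}]\le d(4\epsilon+12\epsilon)$. Hence

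$$\mathbb E\,\nu f\ge\mathbb E|f|-2\,\mathbb E[|f|1_{\mathcal D}]-2\epsilon\ge\frac{2\omega}d-(14+32d)\epsilon.$$

The error $(1-\mathbb E\,\nu f)/2$ is thus at most $1/2-\omega/d+20d\epsilon$. ∎

**Proof of the lower bound in Theorem 4.1.** We may assume $\epsilon\le1$. Let $k=\lfloor d/2\rfloor$, and let $b\in(0,1/2)$ be small, depending only on $d$, $\epsilon$ and $\omega$.

*Marginals.* For $l=1,\dots,k$, let $D_l$ be the diagonal matrix with entries

- $1$ in positions $2l-1$ and $2l$;
- $b$ in the other even positions;
- $b^2$ in the other odd positions.

Let $D_0$ have entry $b$ in all even positions and $b^2$ in all odd positions. The boxes $\mathcal B_l=D_l[1,2]^d$ are disjoint, and both marginals are uniform within each box. The training marginal gives mass $1/k$ to each of $\mathcal B_1,\dots,\mathcal B_k$. The testing marginal gives them mass $\omega/k$ each, and gives mass $1-\omega$ to $\mathcal B_0$.

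For $x$ uniform on $\mathcal B_l$ and $\mu\neq0$, conditioning on all components but one shows that

$$\mathbb P\big(|\mu^{\rm T}x|\le\rho\|D_l\mu\|_\infty\big)\le2\rho.\tag{8}$$

*The largest weights.* Given $\alpha$, choose a subset $\mathcal S$ of the training support with $\mathbb P_{\rm tr}(\mathcal S)=\epsilon/2$, and a level $t\ge0$, such that almost surely $\alpha\ge t$ on $\mathcal S$ and $\alpha\le t$ outside it. For some $j\ge1$, the set $\mathcal S_j=\mathcal S\cap\mathcal B_j$ fills at least a fraction $\epsilon/2$ of $\mathcal B_j$. Then (8) with $\rho=\epsilon/8$ gives, for all $\mu$,

$$\mathbb E\big[|\mu^{\rm T}x|1_{\mathcal S_j}\big]\ge c\,\|D_j\mu\|_\infty,\qquad c=\frac{\omega\epsilon^2}{32k}.\tag{9}$$

*A perturbation with zero mean.* Let $\mathcal O=(\mathcal S\cup\mathcal B_j)^c$. We claim that there are $\mu\ne0$ with $\mu_{2j-1}=0$, and $g$ supported on $\mathcal S_j$ with $|g|\le1$, such that

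$$\tau_\alpha(\sigma_\mu1_{\mathcal O}+g)=0.\tag{10}$$

If $t=0$, take $\mu=e_{2j}$ and $g=0$. Otherwise, rescale $\alpha$ so that $t=1$. Apply Lemma 3.1 to the weight $\alpha1_{\mathcal O}+1_{\mathcal S_j}$, the set $\mathcal S_j$, and the subspace $\{\mu:\mu_{2j-1}=0\}$. Evaluating the ratio at $e_{2j}$ and using (9) gives $s\le2b/c$. A minimizer $\mu$ satisfies

$$\mathbb E\big[x\,\sigma_\mu(\alpha1_{\mathcal O}-s1_{\mathcal S_j})\big]=\zeta\,e_{2j-1},\qquad |\zeta|\le2b^2+2s.$$

By (9), $|\zeta\mu'_{2j-1}|\le(|\zeta|/c)\,\mathbb E[|\mu'^{\rm T}x|1_{\mathcal S_j}]$ for all $\mu'$. The Hahn–Banach theorem then provides $g_1$ supported on $\mathcal S_j$ with $|g_1|\le|\zeta|/c$ and $\mathbb E[g_1x]=\zeta e_{2j-1}$.

Set $g=-(s\sigma_\mu+g_1)/\alpha$ on $\mathcal S_j$. This function satisfies (10), and $|g|\le s+|\zeta|/c\le1$ when $b$ is small.

*Two label functions.* By (10), the label functions

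$$\nu_\pm=1_{\mathcal B_j\setminus\mathcal S}\pm(\sigma_\mu1_{\mathcal O}+g)$$

have the same weighted mean. We now check that both belong to $\mathcal N_\epsilon$. Normalize $\mu$ so that $\|D_j\mu\|_\infty=1$, and let $\theta_\pm=3d\,e_{2j-1}\pm\mu$.

- On $\mathcal B_j$ we have $|\mu^{\rm T}x|\le2d$, so $\sigma_{\theta_\pm}=1$.
- On any other box $\mathcal B_l$ we have $3d\,x_{2j-1}\le6db^2$. Also $\|D_l\mu\|_\infty\ge b$, because $\mu_{2j-1}=0$. By (8), $\sigma_{\theta_\pm}=\pm\sigma_\mu$ outside a fraction $12db$ of the box, and $12db\le\epsilon/2$ when $b$ is small.

Thus $\nu_\pm=\sigma_{\theta_\pm}$ outside a set of test probability at most $\epsilon$, and $\nu_\pm\in\mathcal N_\epsilon$.

Any decoder outputs the same rule for $\nu_+$ and $\nu_-$. The average of its two errors is its error under the label function $1_{\mathcal B_j\setminus\mathcal S}$, which is at least $1/2-\omega/(2k)$. ∎

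## D. Proofs for Section 5

**Proof of Theorem 5.1.** Under the training marginal, let $x_j=\varepsilon_je^{-U_j}$. The signs $\varepsilon_j$ are uniform, the $U_j$ are uniform on $[0,\Lambda]$, and all these variables are independent. The constant $\Lambda$ is fixed below. Set $\mathrm p_{\rm te}=\omega\,\mathrm p_{\rm tr}$ on the training support, and place the remaining test mass on a disjoint cube.

Write $|x|$ for the vector of absolute values, and let $\gamma=(1-\kappa)/d$ and $\rho=\gamma/(16d^4)$. We show that, given $|x|$, the weighted features are approximately described by $K$ numbers, so they carry little information about the $d$ signs.

*Normalization.* The functions $\alpha_ix_j$ span a subspace of $L^1(\mathrm p_{\rm tr})$ of dimension $m\le d^2$. The case $m=0$ is trivial. By Auerbach's lemma, the subspace has a basis $F=(F_1,\dots,F_m)$ such that

$$\mathbb E_{\rm tr}|F_i|=1,\qquad \|c\|_\infty\le\mathbb E_{\rm tr}|c^{\rm T}F|\quad\text{for all }c\in\mathbb R^m.\tag{11}$$

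We can write $F(x)=M(x)\boldsymbol\alpha(x)$, where the entries of the $m\times K$ matrix $M(x)$ are linear in $x$.

*The column space of $M(x)$.* Let $r\le K$ be the maximal rank of $M(x)$. Choose $r$ columns whose exterior product $P(x)$ is not identically zero. Whenever $P(x)\ne0$, these columns span the column space $\mathcal L(x)$, which contains $F(x)$.

The product $P$ is a vector-valued homogeneous polynomial with at most $d^K$ non-zero monomial terms. The logarithm of the ratio between the norms of two such terms is a constant plus a non-zero integer combination of the $U_j$. Its density is therefore at most $1/\Lambda$.

Let $\mathcal S_1$ be the event that two terms have norms within a factor $d^K/\rho$ of each other. It depends only on $|x|$, and

$$\mathbb P_{\rm tr}(\mathcal S_1)\le d^{2K}\log(d^K/\rho)/\Lambda.$$

Fix $\Lambda$, depending only on $d$, $K$ and $\kappa$, so that this bound is at most $1/d$.

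Outside $\mathcal S_1$, the norms of all terms but the largest add up to at most $\rho$ times the norm of the largest. Changing the signs of $x$ changes each term only by a sign. Hence the normalized products $\hat P(x)$ and $\hat P(|x|)$ are, up to sign, within distance $4\rho$. Since $F(x)\wedge\hat P(x)=0$,

$$\operatorname{dist}\big(F(x),\mathcal L(|x|)\big)=\|F(x)\wedge\hat P(|x|)\|\le4\rho\,\|F(x)\|.\tag{12}$$

*Quantization.* Let $\mathcal S=\mathcal S_1\cup\{\|F\|_1>d^3\}$. By (11) and Markov's inequality, $\mathbb P_{\rm tr}(\mathcal S)\le2/d$.

Outside $\mathcal S$, project $F(x)$ onto $\mathcal L(|x|)$, and identify that space with $\mathbb R^r$ by Gram–Schmidt. Round the projection to a fixed $\gamma/(4d)$-net of the ball of radius $d^3$, which can be chosen with at most $(1+8d^4/\gamma)^K$ points. Call the result $\tilde F$. By (12), $\|F-\tilde F\|\le\gamma/(2d)$, and hence $\|F-\tilde F\|_1\le\gamma/2$.

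Let $Z$ be the index of the net point outside $\mathcal S$, and an additional symbol on $\mathcal S$. Then $Z$ takes at most $(10d^5/(1-\kappa))^K$ values, and $\tilde F1_{\mathcal S^c}$ is a function of $(|x|,Z)$.

*Label functions with the same means.* Define $\nu_j=\varepsilon_j$ on $\mathcal S$ and $\nu_j=\mathbb E_{\rm tr}[\varepsilon_j\mid |x|,Z]$ outside $\mathcal S$. Then

$$\big\|\mathbb E_{\rm tr}[(\varepsilon_j-\nu_j)F]\big\|_1=\big\|\mathbb E_{\rm tr}[(\varepsilon_j-\nu_j)(F-\tilde F)1_{\mathcal S^c}]\big\|_1\le\gamma.$$

By (11) and the Hahn–Banach theorem, there is $g_j$ with $|g_j|\le\gamma$ and $\mathbb E_{\rm tr}[g_jF]=\mathbb E_{\rm tr}[(\varepsilon_j-\nu_j)F]$.

Let $\nu_j'=\kappa(\nu_j+g_j)$ on the training support and $\nu'_j=0$ elsewhere. It has the same $K$ weighted means as $\kappa\sigma_{e_j}$. On the training support, it is a convex combination of $\nu_j$ and $\kappa g_j/(1-\kappa)$, and the latter is bounded by $1/d$. Thus $\nu_j'$ is a label function, and on that support

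$$G_{\log}(\nu_j')\le G_{\log}(\nu_j)+\frac{\log2}d.$$

*Information bound.* Writing $I$ for mutual information, the definition of $\nu_j$ gives

$$\mathbb E_{\rm tr}G_{\log}(\nu_j)\le I(\varepsilon_j;Z\mid|x|)+\mathbb P_{\rm tr}(\mathcal S)\log2.$$

The signs are independent given $|x|$, so these mutual informations add up to at most the entropy of $Z$. Therefore

$$\frac1d\sum_{j=1}^d\mathbb E_{\rm tr}G_{\log}(\nu'_j)\le\frac1d\Big(K\log\frac{10d^5}{1-\kappa}+3\log2\Big)\le\Delta.$$

Since $\mathbb E\,G(\nu_j')=\omega\,\mathbb E_{\rm tr}G(\nu_j')$, Lemma 2.2(a) gives the bound for log-loss.

Finally, $G_{\log}(t)\ge t^2/2$, so the Cauchy–Schwarz inequality gives $\frac1d\sum_j\mathbb E_{\rm tr}|\nu'_j|\le\sqrt{2\Delta}$. The bound for 0-1-loss follows from Lemma 2.2(a). ∎
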